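# Sharp dimension thresholds for uniform accuracy of saddlepoint approximations on products of spheres

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kume et al. (2013) gave saddlepoint approximations to the normalizing constant of a Fisher–Bingham distribution of $p$ unit vectors in $\mathbb R^d$, $d\geq2$. For models whose interactions depend only on the inner products of the vectors, we determine exactly when the ratio of the constant to its approximation is bounded away from zero and infinity over the whole parameter space. With arbitrary linear terms this happens if and only if $p\leq d$. Without linear terms it happens if and only if $p\leq\max(2d-2,3)$, and with linear terms along a common axis if and only if $p\leq\max(2d-3,2)$. The interactions may have any sizes and signs. The bounds depend on $p$ and $d$ and are not explicit. If general quadratic interactions are allowed, the ratio is unbounded for every $p\geq2$. These results hold for the first-order approximation and for the exponential form of the second-order approximation.

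*Some key words:* Clifford algebra; Directional data; Log canonical threshold; Quadratic forms in normal variables; Relative error.

## 1. INTRODUCTION

Unit vectors $x_1,\ldots,x_p\in\mathbb R^d$ have a joint Fisher–Bingham distribution if their density with respect to surface measure is

$$\mathcal C(a,B)^{-1}\exp(a^Tx+x^TBx),\tag{1}$$

where $x$ stacks the $x_i$, $a$ stacks vectors $a_i\in\mathbb R^d$, and $B$ is symmetric. We call the interactions *isotropic* if $B=\Gamma\otimes I_d$, so that the exponent is $\sum_i a_i^Tx_i+\sum_{i,j}\Gamma_{ij}x_i^Tx_j$. This family includes the cosine model for pairs of angles (Mardia et al., 2007) and the classical vector spin model on an arbitrary weighted graph.

Likelihood inference requires $\mathcal C(a,B)$. Kume & Wood (2005) approximated it by a saddlepoint method for $p=1$, and Kume et al. (2013) did so for general $p$. The latter authors found the limiting relative error near the uniform distribution and along certain rays with a single nondegenerate mode. A likelihood is maximized over the whole parameter space, however, and that space contains competing interactions, degenerate modes and concentrations of widely different orders.

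This paper determines when the approximation is reliable over that whole space. For isotropic interactions the answer is an exact threshold in $p$. When $a=0$ and $d\geq3$, no choice of $\Gamma$ makes the error arbitrarily large for $2d-2$ vectors, whereas a circulant model of $2d-1$ vectors does.

Bounds on relative error that hold over unbounded parameter sets are known for related problems. Butler & Wood (2002) treat hypergeometric functions of matrix argument, and Wu et al. (2026) give uniform asymptotics for the Bingham constant on one sphere. For several spheres, the closest work we know is that of Tang et al. (2025). They study the isotropic model with $a=0$, with $p$ fixed and $d\to\infty$, and identify its free energy through a regularized semidefinite program. Here $p$ and $d$ are fixed, and the supremum is over all parameters.

Our thresholds have counterparts in optimization. The semidefinite relaxation of the problem of finding the mode is exact for $p\leq d$ (Beck, 2007). When $a=0$ it is exact for $p<(d+1)(d+2)/2$ (Barvinok, 1995; Pataki, 1998), so Theorem 1 shows that exactness of the relaxation does not imply uniform accuracy. Also for $a=0$, all local modes are global if $p<2d$, and this can fail at $p=2d$ (Boumal et al., 2020; O'Carroll et al., 2022). For $d\geq3$, uniform accuracy is lost one vector earlier.

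Two ideas in the proofs come from elsewhere. Lemma 3 is a rank argument of the kind used to bound the border rank of tensors (Landsberg & Ottaviani, 2013). The control of densities of polynomial maps through degeneration of their singularities is in the spirit of Aizenbud & Avni (2016), although we work with the semicontinuity theorem of Demailly & Kollár (2001).

## 2. REPRESENTATION OF THE RELATIVE ERROR

The relative error depends on the parameters only through a $p$-dimensional space of quadratic polynomials. Such spaces lie in a compact Grassmannian, so every way of sending the parameters to infinity can be studied through a limiting space. Proposition 1 makes this precise.

Put $\Lambda=-2B-2\operatorname{diag}(\theta)\otimes I_d$. The saddlepoint is the unique $\theta\in\mathbb R^p$ for which $\Lambda$ is positive definite and the tilted law $x\sim N(\Lambda^{-1}a,\Lambda^{-1})$ has $E|x_i|^2=1$ for all $i$. Let $K''$ be the covariance matrix of the $|x_i|^2$ under that law. The first-order approximation is

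$$\hat{\mathcal C}=2^p(2\pi)^{p(d-1)/2}(\det K''\det\Lambda)^{-1/2}\exp\Big(\tfrac12a^T\Lambda^{-1}a-\sum_i\theta_i\Big).\tag{2}$$

The exponential second-order approximation is $\hat{\mathcal C}e^T$, where $T$ is a fixed polynomial in the standardized third and fourth cumulants of the $|x_i|^2$.

Write $x$ as an invertible affine function of a standard normal vector $g$ with density $\phi$. The polynomials $|x_i|^2-1$ span a space $L$, which we call a *model space*. A limit of model spaces of a given family is a *limit space* of that family.

For any $p$-dimensional space $L$ of polynomials in $g$ with mean zero and degree at most two, let $Y=(Y_1,\ldots,Y_p)$ be a basis orthonormal in $L^2(\phi)$. A *zero* of $L$ is a point where $Y=0$. It is *regular* if the derivative $Y'$ has rank $p$ there. Define

$$\rho(L)=(2\pi)^{p/2}\int\phi\,d\sigma_L\in[0,\infty],$$

where $\sigma_L$ is surface measure on the regular zeros, divided by $\det(Y'Y'^T)^{1/2}$.

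**PROPOSITION 1.** *For a model space, $\mathcal C/\hat{\mathcal C}=\rho(L)$. The function $\rho$ is lower semicontinuous, and $|T|$ is bounded in terms of $p$ and $d$. Every nonsingular normal law with all $E|x_i|^2=1$ occurs as a tilted law.*

With isotropic interactions, $g$ may be arranged as a $p\times d$ matrix $G$ such that

$$x_i=\mu_i+G^Tv_i,\qquad |\mu_i|^2+d|v_i|^2=1.\tag{3}$$

Here $v_1,\ldots,v_p$ is a basis of $\mathbb R^p$, and the $\mu_i$ span the same subspace of $\mathbb R^d$ as the $a_i$.

**PROPOSITION 2.** *For isotropic interactions, the values of $\mathcal C/\hat{\mathcal C}$ for $p+1$ vectors with $a=0$ are $c_d$ times its values for $p$ vectors with collinear $a_i$. Here $c_d>0$ depends only on $d$.*

## 3. THEORETICAL RESULTS

Fix $p\geq1$ and $d\geq2$. We say that the approximation is *uniformly accurate* on a family of parameters if

$$M=\sup|\log(\mathcal C/\hat{\mathcal C})|<\infty.$$

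By Proposition 1, replacing $\hat{\mathcal C}$ by $\hat{\mathcal C}e^T$ does not affect this property.

**THEOREM 1.** *The approximation is uniformly accurate on the family $a=0$, $B=\Gamma\otimes I_d$, with $\Gamma$ an arbitrary symmetric matrix, if and only if $p\leq\max(2d-2,3)$.*

**THEOREM 2.** *The approximation is uniformly accurate on the family $B=\Gamma\otimes I_d$, with $a$ and $\Gamma$ arbitrary, if and only if $p\leq d$.*

Theorem 1 and Proposition 2 give the following.

**COROLLARY 1.** *On the family with isotropic interactions and collinear $a_i$, the approximation is uniformly accurate if and only if $p\leq\max(2d-3,2)$.*

Some restriction on $B$ is unavoidable.

**PROPOSITION 3.** *If $p\geq2$ and $B$ is unrestricted, then $\mathcal C/\hat{\mathcal C}$ is unbounded, even with $a=0$.*

Under uniform accuracy, for any data, a maximizer of the approximate likelihood has exact loglikelihood within $2M$ per observation of the supremum. Theorem 2 gives this guarantee for the bivariate cosine model and for three isotropically interacting directions in $\mathbb R^3$.

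The proofs use compactness and give no numerical value for $M$. Nor do the negative results imply large errors at moderate concentration. The remaining cases of linear terms with restricted rank, and products of Stiefel manifolds, are not treated.

The necessity statements and Proposition 3 are proved in §4. All other proofs are in the Appendix.

## 4. EXAMPLES WITH UNBOUNDED ERROR

By Proposition 1, it suffices to exhibit a limit space with $\rho=\infty$. Singular normal laws with all $E|x_i|^2=1$ may be used if the $|x_i|^2-1$ are linearly independent, since they can be perturbed within the family. Appending an independent uniform vector multiplies the ratio by a positive constant, so only the smallest $p$ needs to be considered.

### 4·1. *A circulant model*

Let $d\geq3$ and $p=2d-1$. Take independent standard normal vectors $z_0\in\mathbb R^d$ and $z_1,\ldots,z_{d-1}\in\mathbb C^d$, and put $z_{-k}=\bar z_k$. Define

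$$x_j=c\sum_{|k|\leq d-1}\epsilon_{|k|}z_ke^{2\pi\mathrm ijk/p},\qquad \epsilon_0=\epsilon_1=1,\quad\epsilon_k=\epsilon^{d+k}\ \ (k\geq2),$$

with $c$ chosen so that $E|x_j|^2=1$. This law has the form (3) with all $\mu_i=0$.

Take the discrete Fourier transform of the $|x_j|^2-1$. As $\epsilon\to0$, the leading term at frequency $k+1$ is a multiple of $z_1^Tz_k$, for $0\leq k\leq d-2$. The limit space is therefore spanned by

$$|z_0|^2+2|z_1|^2-3d,\qquad \operatorname{Re}z_1^Tz_k,\quad\operatorname{Im}z_1^Tz_k\quad(0\leq k\leq d-2).$$

Condition on a small nonzero $z_1$ with $z_1^Tz_1=0$. Its real and imaginary parts are orthogonal and of equal length, so the remaining polynomials have joint density of order $|z_1|^{-2(d-2)}$ at zero. The measure $\delta(z_1^Tz_1)\,dz_1$ is homogeneous of degree $2d-4$. Hence $\rho$ is at least a positive multiple of $\int_0^1dr/r=\infty$.

### 4·2. *Linear terms*

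Let $p=d+1$, let $g_0,g_1$ be independent $N(0,I_d/d)$, and let $e_i$ be the coordinate vectors. Put

$$x_i=(1-\epsilon^2)^{1/2}e_i+\epsilon g_0\quad(i<d),\qquad x_d,\,x_{d+1}=(g_0\pm g_1)/\sqrt2.$$

The limit space is spanned by the first $d-1$ coordinates of $g_0$, together with $g_0^Tg_1$ and $|g_0|^2+|g_1|^2-2$. Given $g_0=re_d$ with $r$ small, the last two have density of order $1/|r|$ at zero. Again $\rho=\infty$.

When $d=2$ the means are collinear, so Proposition 2 also gives failure for $a=0$ and $p=4$.

### 4·3. *General interactions*

Let $x_1=(\xi,\eta,0,\ldots,0)^T$ and $x_2=(\xi',\eta,0,\ldots,0)^T$, with $\xi,\xi',\eta$ independent $N(0,1/2)$. The space is spanned by $\xi^2+\eta^2-1$ and $\xi^2-\xi'^2$. The integral defining $\rho$ diverges at $\xi=\xi'=0$, which proves Proposition 3.

## APPENDIX

### A·1. *Proofs of Propositions 1 and 2*

On the product of spheres, $x^TBx=-x^T\Lambda x/2-\sum_i\theta_i$. Polar coordinates then give

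$$\mathcal C/\hat{\mathcal C}=(2\pi)^{p/2}(\det K'')^{1/2}f(1,\ldots,1),$$

where $f$ is the tilted density of the $|x_i|^2$. All zeros of a model space are regular, so this equals $\rho(L)$ by the coarea formula.

Near a regular zero, $\sigma_L$ varies continuously with $L$ by the implicit function theorem. Exhausting the regular zeros by compact sets gives lower semicontinuity. The cumulants defining $T$ are continuous functions of $Y$, which ranges over a compact set. A given normal law is obtained by choosing $a$ and $B$ so that $\theta=0$. This proves Proposition 1.

For $p+1$ vectors with $a=0$, regression on $x_0\sim N(0,I_d/d)$ gives $x_i=m_ix_0+G^Tv_i$, with $m_i^2+d|v_i|^2=1$. The model space is spanned by $|x_0|^2-1$ and

$$2m_ix_0^TG^Tv_i+|G^Tv_i|^2-d|v_i|^2\qquad(i=1,\ldots,p).$$

The latter variables are uncorrelated with $|x_0|^2$. Their covariance matrix, and their law given $|x_0|=1$, are those obtained when $x_0$ is a fixed unit vector. That is the general case of (3) with collinear means, which proves Proposition 2. ∎

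### A·2. *Reduction of the theorems to local statements*

Theorem 2 and Proposition 2 give the sufficiency part of Theorem 1 for $d=2$. For Theorem 1 we may therefore assume $d\geq3$ and $2\leq p\leq2d-2$.

For each theorem we prove two statements about limit spaces. Orthonormal bases are always chosen to converge, and constants in $\lesssim$ do not depend on $\nu$, $\epsilon$ or $\lambda$.

**(U)** If $L_\nu\to L$ and $G_0$ is a zero of $L$, then in some ball about $G_0$ we have $\operatorname{vol}\{|Y_\nu|\leq\epsilon\}\lesssim\epsilon^p$ for all large $\nu$.

**(R)** Every limit space has a regular zero.

By (R), compactness and lower semicontinuity, $\inf\rho>0$. By (U) and compactness, the $\sigma_L$-measure of any fixed ball is bounded over all model spaces.

It remains to control the tails. Let $G_0$ be a zero of a model space. For Theorem 1 substitute

$$G=W^{1/2}\tilde G,\qquad W=I/2+G_0G_0^T/(2d),$$

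and for Theorem 2 substitute

$$G=G_0/2+W^{1/2}\tilde G,\qquad W=I/2+G_0G_0^T/(4d).$$

In each case (3) holds in the variable $\tilde G$, so we obtain another model space of the same family. The unit ball about $G_0$ is mapped into a fixed ball. The Jacobian and the change of orthonormal basis are bounded by powers of $2+|G_0|$. Thus $\sigma_L$ has uniformly polynomial growth, and $\sup\rho<\infty$.

To prove (U) we use Fourier inversion with a smooth cutoff $\chi\geq0$ supported near $G_0$. For symmetric $Q$ and any $M$,

$$\Big|\int e^{\mathrm i\operatorname{tr}(QGG^T+2MG^T)}\chi(G)\,dG\Big|\lesssim\Phi(Q)^d,\qquad\Phi(Q)=\det(I+Q^2)^{-1/4}.\tag{A1}$$

To see this, expand $\chi(G)e^{|G|^2}$ as a Fourier integral and evaluate the resulting Gaussian integrals.

We divide frequency space into dyadic shells of radius $\lambda$ and localize the direction by a finite partition of unity. A direction is *critical* if the corresponding polynomial has zero gradient at $G_0$. When the support of $\chi$ is small, other directions contribute rapidly decreasing terms, by integration by parts.

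### A·3. *Proof of Theorem 2*

Let $p\leq d$ and put $H=G-G_0$. Each member of $L$ has the form $\operatorname{tr}(QHH^T+2MH^T)$, and we identify it with the $p\times(p+d)$ matrix $(Q,M)$. Three facts will be used.

(i) A nonzero member with $M=0$ has $Q$ indefinite, because its mean is zero.

(ii) The rows of all members of $L$ span a space of dimension at most $p$. Indeed, modulo constants, a model space is spanned by the $p$ matrices $v_i(v_i^T,x_i^T)$, with $x_i$ evaluated at $G_0$, and the bound passes to the limit.

(iii) The normalized limit of the first of these matrices is a member of $L$ with $M=yx^T$, where $y\neq0$ and $|x|=1$.

Let $(Q_0,0)$ be a critical direction, and let $J$ be the range of $Q_0$, of dimension $j\geq2$. By (A1), nearby directions contribute $O(\lambda^{p-jd/2})$ to the inversion integral. This is summable over dyadic $\lambda$ unless $j=2$ and $p=d$.

In that case apply stationary phase to the $2d$ variables in the $J$-rows of $H$. This gives a factor $\lambda^{-d}$ and leaves an analytic phase in the frequency and the remaining rows $H'$. Suppose that this phase is not identically zero. Then one of its derivatives is nonzero at the base point, and van der Corput's estimate (Stein, 1993, Ch. VIII, Proposition 5) gives a further factor $\lambda^{-c}$ with $c>0$. The estimate is uniform for nearby spaces and for nearby arguments of the density, so (U) follows.

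Suppose instead that the phase vanishes identically. Relative to $J\oplus J^\perp$, write a member of $L$ as

$$Q=\begin{pmatrix}A&U^T\\U&D\end{pmatrix},\qquad M=\begin{pmatrix}M_J\\M'\end{pmatrix}.\tag{A2}$$

Let $L_J$ consist of the members having only an $A$ block. Perturb any $A_0\in L_J$ near $Q_0$ in the direction $(Q,M)$. The first- and second-order terms of the phase give

$$D=0,\qquad M'=0,\qquad\operatorname{tr}(R^TA_0^{-1}R)=0\quad\text{for all }H',\tag{A3}$$

where $R=U^TH'+M_J$.

Let $\mathcal R$ be the span of the rows of all the matrices $(U^T,M_J)$. By (ii), $\dim\mathcal R\leq p-2$. Average (A3) over $H'$ with independent $N(0,1/d)$ entries. This shows that the matrices $(U^T,M_J)$ form a totally isotropic subspace of $J\otimes\mathcal R$ for the form $Q_0^{-1}\otimes I$. That form has signature $(\dim\mathcal R,\dim\mathcal R)$, so the subspace has dimension at most $p-2$. Hence $\dim L_J\geq2$.

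Now apply (A3), with $H'=0$, to the member in (iii). We find that $y\in J$ and $y^TA_0^{-1}y=0$. Thus every quadratic form in $L_J$ vanishes on the line in $J$ orthogonal to $y$. Such forms make up a two-dimensional space containing $yy^T$, so $yy^T\in L_J$. This contradicts (i), and (U) is proved.

For (R), we first find a zero as in Beck (2007). A nonempty set of positive semidefinite matrices defined by $n$ linear equations contains a matrix of rank $r$ with $r(r+1)/2\leq n$ (Barvinok, 1995; Pataki, 1998). Apply this to

$$\begin{pmatrix}W&G\\G^T&I_d\end{pmatrix},$$

subject to the equations $Y=0$ with $GG^T$ replaced by $W$. The point $W=dI$, $G=0$ is feasible, and $n=p+d(d+1)/2$. Hence there is a solution of rank $d$, and it satisfies $W=GG^T$.

Suppose that $Y'$ has corank $k\geq1$ at this zero. By (i), every critical member of $L$ has negative index at least $d$. Its negative index on $\ker Y'$ is therefore at least $d-(p-k)\geq k$. Whenever all nonzero critical combinations have negative index at least the corank on $\ker Y'$, there are regular zeros arbitrarily close by (Agrachev & Sachkov, 2004, Ch. 20). This proves (R). ∎

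### A·4. *Integrability exponents*

For a holomorphic map $F$, the log canonical threshold $\operatorname{lct}(F)$ at a point is the supremum of the $\kappa$ for which $|F|^{-2\kappa}$ is integrable on a complex neighbourhood of that point.

We use the following theorem of Demailly & Kollár (2001, Main Theorem 0.2). Suppose that plurisubharmonic functions $\psi_\nu$ converge to $\psi$ in $L^1_{\rm loc}$, and that $e^{-2c\psi}$ is integrable near a point for some $c>1$. Then the integrals of $e^{-2\psi_\nu}$ over a fixed neighbourhood are bounded for large $\nu$.

The theorem applies to positive combinations of functions $\log|F_\nu|$, where the $F_\nu$ converge locally uniformly to nonzero limits. In particular, the threshold is lower semicontinuous in $F$. Taking $F(x,sy)\to F(x,0)$ shows that restriction to a subspace cannot increase it.

**LEMMA 1.** *Let real polynomial maps $F_\nu$ of bounded degree converge to $F$, and let $0<\kappa<\operatorname{lct}(F)$ at a real point. On a fixed real neighbourhood of that point, $\operatorname{vol}\{|F_\nu|\leq\epsilon\}\lesssim\epsilon^\kappa$ for large $\nu$.*

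*Proof.* Let $n$ be the number of variables and take $\kappa<\kappa'<\operatorname{lct}(F)$. The complex sublevel sets in a fixed ball have volume $O(\epsilon^{2\kappa'})$.

By the Yomdin–Gromov lemma (Gromov, 1987), for each $r$ the real sublevel set in a smaller ball is the union of the images of boundedly many maps $\psi$ of the unit cube, with derivatives up to order $r$ bounded by one. Divide the cube into cubes of side $\eta\asymp\epsilon^{(\kappa'+1)/(r-1)}$. On each, let $\tilde\psi$ be the Taylor polynomial of $\psi$ of degree $r-1$. It differs from $\psi$ by $O(\epsilon^{\kappa'+1})$ in $C^1$ norm.

The polynomial $F_\nu\circ\tilde\psi$ has bounded degree and is $O(\epsilon)$ on the small cube. It is therefore $O(\epsilon)$ on the concentric complex polydisc of radius $\eta$. By the area formula and Bézout's theorem, the integral of $|\det\tilde\psi'|^2$ over that polydisc is $O(\epsilon^{2\kappa'})$. Equivalence of norms on polynomials gives $\eta^n\sup|\det\tilde\psi'|\lesssim\epsilon^{\kappa'}$.

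Summing over the cubes bounds the real volume by $O(\eta^{-n}\epsilon^{\kappa'})$. For large $r$ this is $O(\epsilon^\kappa)$. ∎

The *volume factor* of a linear map is the product of its singular values. For $w=(w_1,\ldots,w_k)$, write $Sw=(Sw_1,\ldots,Sw_k)$.

**LEMMA 2.** *Let $\mathcal T$ be a space of complex symmetric $n\times n$ matrices, of dimension $m\leq2k-1$, and let $0<\kappa<m$. The integral of $|Sw|^{-2\kappa}$ over $|w_i|\leq1$ and over $S$ in a unit ball of any translate of $\mathcal T$ is bounded in terms of $n$, $k$ and $\kappa$.*

*Proof.* Let $\Delta(w)$ be the volume factor of $S\mapsto Sw$ on $\mathcal T$. By the singular value decomposition and the arithmetic–geometric mean inequality, the integral over $S$ is $O(\Delta^{-2s})$, where $s=\kappa/m<1$. We must bound $\int\Delta^{-2s}dw$ uniformly.

Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $S\mapsto Sw_1$. For $i=1$ or $2$,

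$$\Delta(w)\geq\sigma_1\cdots\sigma_i\,\Delta'(w_2,\ldots,w_k),$$

where $\Delta'$ is the volume factor on the orthogonal complement of the first $i$ singular vectors. Use $i=1$ if $m$ is even or $m=1$, and $i=2$ otherwise. By induction it suffices to bound $\int\sigma_1^{-2s}$, and to bound $\int(\sigma_1\sigma_2)^{-2s}$ when $m\geq3$.

The first bound holds because $\sigma_1$ dominates a linear form of norm at least $n^{-1/2}$. For the second, note that a quadratic form of rank at least two has threshold one. By semicontinuity and compactness in $\mathcal T$, it is enough to find such a form in the span of the $2\times2$ minors of $S\mapsto Sw_1$.

If there is none, all the minors are multiples of a single square. For linearly independent $S,S'\in\mathcal T$, the product $Sw_1\wedge S'w_1$ is not identically zero, and it then has a fixed direction. So $S$ and $S'$ have their ranges in a common plane. Taking $S$ of rank two shows that $\mathcal T$ consists of all symmetric matrices on that plane. For independent $x,y$ in the plane, the matrices $xx^T$ and $yy^T$ give the minor $(x^Tw_1)(y^Tw_1)$, a contradiction. ∎

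### A·5. *Structure of the limit spaces when $a=0$*

From now on $a=0$, $d\geq3$ and $2\leq p\leq2d-2$. Identify $\operatorname{tr}\{Q(GG^T-dI)\}$ with $Q$, so that model spaces are spanned by the $v_iv_i^T$.

A limit space contains $vv^T$, where $v$ is a limit of $v_1$. Its traceless part $E$ has dimension

$$l=p-1\leq2d-3.$$

Fix a zero $G_0$ and let $N=\ker G_0^T$. Since $|G_0^Tv|=1$, we have $v\notin N$.

The matrix $v_1v_1^T-v_2v_2^T$ is traceless of rank two. Normalizing it and passing to the limit shows that

$$E\text{ contains a matrix }Q_*\text{ of rank two whose range is not contained in }N.\tag{A4}$$

Let $Q_0\in E$ be a critical direction, so that $Q_0G_0=0$. Its range $J$ lies in $N$ and has dimension $j\geq2$. Using the blocks $A,U,D$ in (A2), define:

- $E_0$, the members of $E$ with $U=0$ and $D=0$, of dimension $l_0$;
- $\mathcal U$, the $U$ blocks of members with $D=0$, of dimension $b$;
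- $\mathcal D$, the $D$ blocks of all members, of dimension $t$.

Then $l=l_0+b+t$ and $1\leq l_0\leq j(j+1)/2-1$. For nonzero $e\in J$, let $\mathcal U_e$ consist of the elements of $\mathcal U$ of the form $we^T$.

**LEMMA 3.** *For real nonzero $e\in J$, $\dim\mathcal U_e\leq d-2$. If $j=3$ and $l_0=5$, then $\dim\mathcal U_e\leq d-3$.*

*Proof.* The matrix $q=G_0G_0^T-dI$ is orthogonal to $L$. On the exterior algebra $\Omega$ of $\mathbb R^p$, let $\gamma(y)$ be exterior multiplication by $y$ plus contraction with $qy$. Then $\gamma(y)^2=(y^Tqy)I$. For an orthonormal basis $(f_i)$ of $\mathbb R^p$, define

$$\Psi:L\otimes\Omega\to\mathbb R^p\otimes\Omega,\qquad\Psi(Q\otimes s)=\sum_i f_i\otimes\gamma(Qf_i)s.$$

Take model spaces $L_\nu\to L$, and matrices $q_\nu\to q$ with $q_\nu$ orthogonal to $L_\nu$. Each $\gamma_\nu(v_i)$ has square zero, and hence rank at most $2^{p-1}$. Since $\Psi_\nu(v_iv_i^T\otimes s)=v_i\otimes\gamma_\nu(v_i)s$, passing to the limit gives $\operatorname{rank}\Psi\leq p2^{p-1}$.

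On the other hand, $q=-dI$ on $N$, so $\gamma(y)$ is invertible for nonzero $y\in J$. If $Q$ has $D=0$ and $U=we^T$, the component of $\Psi(Q\otimes s)$ in $J^\perp\otimes\Omega$ is $w\otimes\gamma(e)s$. These components span a space of dimension $2^p\dim\mathcal U_e$.

In addition, $\Psi(E_0\otimes\Omega)$ lies in $J\otimes\Omega$ and has dimension at least $2^p$. If $j=3$ and $l_0=5$, its dimension is at least $2\cdot2^p$, because $E_0$ then contains $ew^T+we^T$ for all $w\in J$ orthogonal to $e$. The result follows from $p/2\leq d-1$. ∎

### A·6. *The decay estimate*

**PROPOSITION A1.** *For each critical $Q_0\in E$ there are a neighbourhood $\mathcal N$ of $Q_0$ and $c>0$ such that, if $E_\nu\to E$, then for large $\nu$,*

$$\int_{E_\nu\cap\mathcal N}\Phi(\lambda Q)^d\,dQ\lesssim\lambda^{-l-c}\qquad(\lambda\geq1).$$

*Proof.* Let $S=D-UA^{-1}U^T$. Near $Q_0$, a boundedly invertible congruence takes $Q$ to $\operatorname{diag}(A,S)$, so

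$$\Phi(\lambda Q)^d\lesssim\lambda^{-jd/2}\Phi(\lambda S)^d.$$

This suffices if $l<jd/2$, and in particular if $j\geq4$. Assume henceforth that $l\geq jd/2$.

Choose coordinates on $E$ corresponding to $E_0$, $\mathcal U$ and $\mathcal D$. Multiply the last two groups by $s$ and $s^2$ respectively, divide $S$ by $s^2$, and let $s\to0$. The limit is

$$S=D-UA^{-1}U^T,\qquad A\in E_0,\quad U\in\mathcal U,\quad D\in\mathcal D,\tag{A5}$$

in which the three blocks vary independently.

By semicontinuity, the lower bounds on thresholds that we need may be proved for (A5). In doing so we complexify all spaces. Lemma 1 applies to the original maps after multiplication by $\det A$.

*Case 1: $j=3$.* We have $\Phi(\lambda S)^d\lesssim(1+\lambda|S|)^{-d/2}$ and $d/2>l-3d/2$. By Lemma 1 it suffices to prove that $\operatorname{lct}(S)>l-3d/2$.

Restrict to $A=Q_0$, and let $z$ be the dimension of $\{U\in\mathcal U:UA^{-1}U^T=0\}$. This set is the union of the $\mathcal U_e$ over the conic $e^TA^{-1}e=0$.

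If $e$ is not proportional to a real vector, then $\mathcal U_e\cap\mathcal U_{\bar e}=0$, so $\dim\mathcal U_e\leq b/2$. Only finitely many points of the conic can have larger dimension, and Lemma 3 applies to them. Since $l_0\leq5$ and $l_0+b/2+1\leq(l+5)/2+1\leq d+2$, we obtain

$$l_0+z\leq d+2.$$

The cone $\{U:UA^{-1}U^T\in\mathcal D\}$ has dimension at most $z+t$. Choose a subspace of $\mathcal U$ of dimension $\max(b-z-t,0)$ that meets this cone only at zero. For $U$ in that subspace, $|S|\gtrsim|D|+|U|^2$. Therefore

$$\operatorname{lct}(S)\geq t+\frac{b-z-t}{2}\geq\frac{l-d-2}{2}>l-\frac{3d}{2}.$$

*Case 2: $j=2$.* Put $m=l-d$ and $k=\lfloor(d-1)/2\rfloor$, so that $0\leq m\leq d-3\leq2k-1$. For a vector $w_1$ and a scalar $w_0$ in fixed small real balls about zero,

$$\Phi(\lambda S)^2\lesssim\operatorname{vol}\{w_1:|Sw_1|\leq1/\lambda\},\qquad\Phi(\lambda S)\lesssim\operatorname{vol}\{w_0:w_0^2|S|\leq1/\lambda\}.$$

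As $2k+1\leq d$, Lemma 1 reduces the claim to

$$\operatorname{lct}(F)>m,\qquad F=(Sw_1,\ldots,Sw_k,\,w_0^2S).\tag{A6}$$

Scale $Q_0$ and choose an orthonormal basis of $J$ in which it has zero diagonal and unit off-diagonal entries. Let $u,u'$ be the columns of $U$, and write $u\cdot u'=uu'^T+u'u^T$. After a change of coordinates, (A5) becomes, up to a nonvanishing factor,

$$S=D-u\cdot u'-\alpha(uu^T-u'u'^T).\tag{A7}$$

Here $\alpha$ is a variable near zero if $l_0=2$, and $\alpha=0$ if $l_0=1$.

Put $h=m-t$. Since $l\geq2m+3$,

$$b\geq2h+t+3-l_0\geq2h+t+1.\tag{A8}$$

Consider the pencil of maps $U\mapsto Ux$ on $\mathcal U$, for nonzero $x\in\mathbb C^2$. By Lemma 3, its real members have rank at least $b-d+2=h+2-l_0$. A member not proportional to a real one is jointly injective with its conjugate, so it has rank at least $b/2>h$.

*Step 1: for generic $\alpha$, or for $\alpha=0$ if $l_0=1$, the zeros of $S$ have codimension greater than $m$ in $\mathcal U\times\mathcal D$.*

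This is clear if $h<0$, so let $h\geq0$. Factor the quadratic part of (A7) as $u_\alpha\cdot u'_\alpha$, using two independent members of the pencil. Both have rank greater than $h$. For $l_0=1$ this was just shown, and for $l_0=2$ both members are nonreal when $\alpha$ is nonreal.

We need the set $\{U:u_\alpha\cdot u'_\alpha\in\mathcal D\}$ to have codimension greater than $h$. The part where a factor vanishes has this property. Elsewhere the product determines its factors up to order and one scalar, so the dimension is at most $t+1$. By (A8) this suffices, unless $h=0$, $l_0=2$ and $b=t+1$.

In this last case, failure would mean that $u\cdot u'$ and $uu^T-u'u'^T$ lie in $\mathcal D$ for every $U$. Let $V$ be the space of vectors $u+\mathrm iu'$, of dimension $n\geq b/2$. Then $\mathcal D$ contains all symmetric matrices with range in $V$, and so

$$n(n+1)/2\leq t=b-1\leq2n-1.$$

For an integer $n$ this forces equality throughout. Thus $\mathcal D$ is exactly that space of matrices. It follows that $V$ is invariant under conjugation and contains every $u$ and $u'$.

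Every $Q\in E$ satisfies $\operatorname{tr}(QG_0G_0^T)=0$. Choosing $Q$ with $D$ equal to the projection onto $V$ shows that the real points of $V$ lie in $N$.

Now write $Q_*=y\cdot y'$. If both factors have nonzero components in $J^\perp$, its $D$ block shows that these components lie in $V$. Otherwise its $D$ block vanishes, and its $U$ block gives the same conclusion. The range of $Q_*$ therefore lies in $N$, contradicting (A4).

*Step 2: degeneration to an affine family.*

We construct maps $S_s$ that are polynomial in $s$. For $s\neq0$ they are obtained from $S$ by a congruence and a linear change of variables. We also split the coordinates as $(z,\omega)$, with $z\in\mathbb C^m$ and with $\alpha$, if present, among the $\omega$. These will have two properties:

(a) $S_0$ is affine in $z$;

(b) the volume factor $\Delta(\omega)$ of its linear part has $\Delta^{-2-\delta}$ locally integrable for some $\delta>0$.

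If $h\leq0$, take $S_s=S$ and let $z$ range over an $m$-dimensional subspace of $\mathcal D$. Now suppose that $h\geq1$.

For a generic linear map $\pi:J^\perp\to\mathbb C^h$, the map $U\mapsto(\pi u,\pi u')$ is onto $\mathbb C^{2h}$. Indeed, failure means that $\eta^T\pi u+\eta'^T\pi u'$ vanishes on $\mathcal U$ for some nonzero pair $(\eta,\eta')$.

- A linearly independent pair imposes $b$ conditions on $\pi$. Such pairs form a projective family of dimension $2h-1<b$.
- A dependent pair determines a member of the pencil, and imposes as many conditions as the rank of that member. The rank is at least $h$, and exceeds $h$ for all but finitely many members. These pairs have dimension $h-1$ for each member, and $h$ in total.

Thus the exceptional $\pi$ have positive codimension.

Split $J^\perp=V_1\oplus\ker\pi$, multiply the second summand by $s$, and replace $\alpha$ by $s\alpha$. Choose bases of the transformed spaces $\mathcal U$ and $\mathcal D$ that are polynomial in $s$ and remain independent at $s=0$. This defines $S_s$, with

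$$S_0=D-u\cdot u',\qquad U\in\mathcal U^0,\quad D\in\mathcal D^0.$$

The limiting spaces have dimensions $b$ and $t$, and $\mathcal U^0$ contains $V_1\oplus V_1$.

Interchanging $u$ and $u'$ if necessary, assume that $u$ ranges over a space $X$ of dimension $n\geq b/2>h$. Let $X'=\{y:(0,y)\in\mathcal U^0\}$, which has dimension $b-n\geq h$.

Call $y\in X'$ bad if the map $u\mapsto u\cdot y$ modulo $\mathcal D^0$ has rank at most $h$ on $X$. The bad cone has dimension at most $b-n-h$. Otherwise the pairs of nonzero vectors with $u\cdot y\in\mathcal D^0$ would form a set of dimension at least $b-2h+1\geq t+2$, whereas that dimension is at most $t+1$.

Choose an $h$-dimensional subspace $X''$ of $X'$ containing no nonzero bad vector. Let $z=(D,y)$ range over $\mathcal D^0\oplus X''$, which has dimension $t+h=m$. Then (a) holds. Moreover $\Delta$ is comparable to the volume factor of the map $P_u:y\mapsto u\cdot y$ modulo $\mathcal D^0$.

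The smallest singular value of $P_u$ is $O(\Delta^{1/h})$, so

$$\int_{|u|\leq1}\Delta^{-2-1/h}du\lesssim\int_{|u|\leq1}\int_{X''}|y|\,e^{-|P_uy|^2}dy\,du\lesssim\int_{X''}\frac{|y|\,dy}{(1+|y|)^{2h+2}}<\infty.$$

This proves (b).

*Step 3: proof of (A6).*

By Step 1, the zeros of $S_s$ with $s\neq0$ project into a proper subvariety of the $(s,\omega)$-space. Choose a nonzero polynomial $g_s(\omega)$ vanishing on this subvariety. After dividing by a power of $s$, we may assume $g_0\not\equiv0$. The Nullstellensatz gives an integer $r\geq2$ such that, for every $s\neq0$, $g_s^r$ lies in the ideal generated by the entries of $S_s$.

By Lemma 2, property (b) and Hölder's inequality, there is $c_0>0$ such that

$$|S_0w|^{-2\kappa}|w_0g_0|^{-2c}$$

is locally integrable for all $c<c_0$ and all $0\leq\kappa<m$. If $m=0$ we take $\kappa=0$.

Fix $0<c<c_0$, and then fix such a $\kappa$ with $\kappa+c/r>m$. By the theorem of Demailly and Kollár, integrability persists with $S_s$ and $g_s$ in place of $S_0$ and $g_0$, for some $s\neq0$.

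For the corresponding map $F_s$, we have $|S_sw|\leq|F_s|$ and $|w_0g_s|^r\lesssim|F_s|$. Hence

$$\operatorname{lct}(F)=\operatorname{lct}(F_s)\geq\kappa+c/r>m.\qquad∎$$

### A·7. *The upper bound in Theorem 1*

Combine (A1), Proposition A1 and the rapid decay in noncritical directions. Each dyadic shell in $E_\nu$ contributes $O(\lambda^{-c})$ to the Fourier inversion integral. Thus the image of $\chi\,dG$ under the $l$ homogeneous forms in a basis of $E_\nu$ has a uniformly bounded density. Near $G_0$, the set on which these forms are $O(\epsilon)$ therefore has volume $O(\epsilon^l)$.

The remaining basis element may be taken to be $|G^Tv_\nu|^2-1$. Along each ray from the origin, it is $O(\epsilon)$ only on an interval of length $O(\epsilon)$ near $G_0$. Homogeneity of the other forms and polar coordinates give the bound $O(\epsilon^{l+1})$, which is (U).

### A·8. *The lower bound in Theorem 1*

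**LEMMA 4.** *Let $\mathcal A$ be a space of real symmetric $r\times r$ matrices that contains $I$ and has codimension at most $2r-3$. Then a generic element of $\mathcal A$ has a simple smallest eigenvalue.*

*Proof.* Otherwise the smallest eigenvalue has constant multiplicity $j\geq2$ on an open set. Let $R$ be the span of the corresponding eigenspaces, and let $n=\dim R$.

Fix one such eigenspace $J$. After subtracting a scalar matrix, the associated element is $\operatorname{diag}(0,D_0)$ with $D_0$ positive definite. Perturb it by an element of $\mathcal A$ with blocks $A,U,D$. Since the eigenvalue does not split at first or second order, both $A$ and $U^TD_0^{-1}U$ are scalar matrices. The derivative of the eigenspace is $-D_0^{-1}U$, whose range lies in $R\cap J^\perp$.

For fixed nonzero $x\in J$, the map $U\mapsto D_0^{-1}Ux$ is therefore injective into a space of dimension $n-j$. It follows that the members of $\mathcal A^\perp$ with zero $D$ block form a space of dimension at least

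$$j(j+1)/2-1+j(r-j)-(n-j).$$

Also, $\mathcal A^\perp$ contains all traceless symmetric matrices on each of the eigenspaces. Build up $R$ from $J$ by adding eigenspaces one at a time. An eigenspace that adds $s$ dimensions supplies at least $s$ new independent $D$ blocks: it supplies $s(s+1)/2$ if $s<j$, and $j(j+1)/2-1$ if $s=j$. The $D$ blocks thus contribute at least $n-j$ further dimensions. Hence

$$\dim\mathcal A^\perp\geq j(j+1)/2-1+j(r-j)\geq2r-2,$$

a contradiction. ∎

Fix a limit space $L$. For $r\geq d$, consider the equations

$$\operatorname{tr}\{Q(GG^T-I)\}=0\quad(Q\in L),\qquad G\in\mathbb R^{p\times r}.\tag{A9}$$

After rescaling, (U) applies to these equations, because $p\leq2r-2$.

The nonregular solutions have dimension less than $pr-p$. Otherwise they would contain a manifold of codimension $p$. Each normal slice to that manifold would contain a box with sides of orders $\epsilon^{1/2},\epsilon,\ldots,\epsilon$ on which $|Y|\leq\epsilon$, contrary to (U).

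If $p\leq d$, then $G=(I,0)$ is a regular solution for $r=d$. If $p>d$, start from $G=I$ at $r=p$ and descend in $r$.

Suppose that $r>d$ and that (A9) has a regular solution of rank $r$. The corresponding Gram matrices $W=GG^T$ then form a semialgebraic set of dimension at least $n_r-p$, where $n_r=pr-r(r-1)/2$.

Group these matrices by their range $V$. The symmetric matrices on $V$ that satisfy the equations form an affine space, of dimension $k\geq r(r+1)/2-p\geq1$. For some value of $k$, the ranges with that value form a family of dimension at least $n_r-p-k$.

For such a range and a solution $G$ spanning it, apply Lemma 4 to

$$\mathcal A=\{H:\operatorname{tr}(G^TQGH)=0\text{ for all }Q\in E\}.$$

This space has codimension at most $p-1$. It is the direct sum of the scalar matrices and the $k$-dimensional space $\mathcal A_0$ defined in the same way with $L$ in place of $E$.

For an open set of directions $H\in\mathcal A_0$, the smallest eigenvalue $\lambda_H$ is therefore simple and negative. The matrices $G(I-H/\lambda_H)G^T$ give a $(k-1)$-dimensional set of positive semidefinite solutions of rank $r-1$ with range in $V$.

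The $r$-dimensional subspaces containing a given subspace of dimension $r-1$ form a family of dimension $p-r$. The Gram matrices of solutions of rank $r-1$ therefore have dimension at least

$$(n_r-p-k)+(k-1)-(p-r)=n_{r-1}-p.$$

Their factors in $\mathbb R^{p\times(r-1)}$ have dimension at least $p(r-1)-p$, so one of them is regular. This completes the descent, and proves (R) and Theorem 1. ∎
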